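# Adaptive Networks with Noisy Links and Selfish Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The combination weights of an adaptive network are usually designed for the good of the whole network. We ask what happens when each node chooses them to minimize its own error. We use the small step-size variance model of Tu and Sayed, with identical nodes and with noise added to each broadcast. Consider a fully connected network with a fixed positive noise level, whose size $N$ grows while the step size satisfies $\mu^2N\to0$. We prove that the gain from cooperation stays bounded at every equilibrium, although designed weights make it unbounded. The gain tends to exactly 4 at Nash equilibria and to exactly 2 for myopic nodes, provided that the influence of every single node vanishes or that the links are sufficiently noisy. Equilibria with vanishing influence exist at every noise level. For symmetric myopic equilibria on arc-transitive graphs, we also compute the gain in a low-noise limit and find that it decreases with the degree.**

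***Index Terms*—Adaptive networks, diffusion adaptation, noisy links, Nash equilibrium, adaptive combiners.**

## I. Introduction

An animal in a school or a flock learns about its surroundings by watching its neighbors, and diffusion adaptation is a simple model of this process. Tu and Sayed [1] added noise to every broadcast estimate and found, for two nodes, the combination weights that minimize the network mean-square deviation (MSD). These are the weights that a designer would impose. An animal, or a sensor that runs its own adaptive combiner, attends only to its own error. How much of the benefit of cooperation survives when every node picks its own weights?

With perfect links, all of it can survive, since plain averaging among $N$ fully connected nodes is an equilibrium and divides the MSD by $N$. We show that noise changes this completely. When the noise level is fixed and $N\to\infty$ with $\mu^2N\to0$, every equilibrium has a bounded gain. If no single node stays influential, the whole network is worth four nodes (6 dB) when its members minimize their steady-state errors. It is worth two nodes (3 dB) when they minimize their next errors. Neither constant depends on the noise level, and the equilibria need not be symmetric.

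Noisy links were also analyzed in [2], [3], and [2] designs weights for the benefit of the network. Combiners that minimize a node's own variance were proposed in [4]. The idea that selfish learners rely too much on one another is due to others, including Rogers [5] and Vives [6]. The closest game that we know is that of Banerjee and Compte [7]. Their agents hold one initial signal, communicate with errors, and anchor on that signal too weakly at equilibrium. A noise-free game over self-weights is studied in [8]. Dasaratha, Golub and Hak [9] show that myopic agents with identical signal quality can fail to aggregate information about a changing state. Harel *et al.* [10] prove that, with two states, finitely many actions and Gaussian signals, no group learns faster than four agents who pool their signals. That is an upper bound on an error exponent, and it arises from a different mechanism. The results here are exact limits for the steady-state error, with streaming data and with each node free to choose all of its weights.

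## II. System Model

### A. Diffusion with Noisy Broadcasts

Each of $N\ge2$ nodes observes $d_k(i)=u_{k,i}w^\circ+v_k(i)$, where $w^\circ$ is an unknown vector of size $M$. It runs the Adapt-then-Combine (ATC) algorithm

$$\begin{aligned}\psi_{k,i}&=w_{k,i-1}+\mu u_{k,i}^*[d_k(i)-u_{k,i}w_{k,i-1}],\\ w_{k,i}&=a_{kk}\psi_{k,i}+\sum_{l\ne k}a_{kl}(\psi_{l,i}+n_{l,i}).\end{aligned}\tag{1}$$

The regressors, measurement noises and link noises are zero-mean and independent of one another, over time and over nodes. Their covariances are $\sigma_u^2I_M$, $\sigma_v^2$ and $\sigma_n^2I_M$. As in [1], all listeners of node $l$ receive the same noise $n_{l,i}$.

Row $k$ of $A=[a_{kl}]$ is a probability vector supported on node $k$ and its neighbors. Let $B$ be $A$ with its diagonal set to zero, and put

$$\beta=2\mu\sigma_u^2\in(0,1),\qquad \rho=1-\beta,\qquad \tau=\frac{4\sigma_u^2\sigma_n^2}{\sigma_v^2}>0,\qquad \lambda=\frac{\tau}{\beta^2}.\tag{2}$$

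Let $P_{kl}$ be the steady-state correlation between the errors of nodes $k$ and $l$, divided by the non-cooperative MSD $M\mu\sigma_v^2/2$. The small step-size variance relation [1, (11)–(12)], written for $N$ nodes, is

$$P=A\Psi A^T+\beta\lambda BB^T,\qquad \Psi=\rho P+\beta I.\tag{3}$$

We take (3) as the model and make no further approximation. The *cooperation gain* is $G=N/\operatorname{Tr}P$.

We write $K_k=\Psi_{kk}=\rho P_{kk}+\beta$. This is also the normalized MSD of node $k$ under the Combine-then-Adapt algorithm of [1], so both algorithms lead to the same equilibria.

### B. Equilibria

The matrix $A$ is a *Nash equilibrium* if no node $k$ can lower $P_{kk}$ by changing row $k$, with $P$ recomputed from (3).

It is a *myopic equilibrium* if, with $\Psi$ held fixed, each row $k$ minimizes the error after the next combination step,

$$c^T\Psi c+\beta\lambda\sum_{l\ne k}c_l^2,\tag{4}$$

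over admissible rows $c$. Myopic equilibria are the steady states of ideal minimum-variance convex combiners.

The stochastic matrix $\Pi=\beta(I-\rho A)^{-1}$ measures how much each node's data contribute to each estimate. We call $\iota=\max_{l\ne k}\Pi_{lk}$ the *maximal influence*. The condition $\iota\to0$ is the analogue of the one under which Golub and Jackson [11] show that large noise-free networks learn perfectly.

## III. Mean-Square Performance

### A. Symmetric Weights

On a connected graph in which each node has $m$ neighbors other than itself, let $W$ be the adjacency matrix divided by $m$. We call the weights *symmetric* if

$$A=(1-a)I+aW,\qquad 0\le a\le1.\tag{5}$$

By (3), each eigenvalue $\omega$ of $W$ then gives an eigenvalue of $P$:

$$P_\omega=\frac{\beta(\xi_\omega^2+\lambda a^2\omega^2)}{1-\rho\xi_\omega^2},\qquad \xi_\omega=1-a(1-\omega).\tag{6}$$

The common mode $\omega=1$ contributes $(1+\lambda a^2)/N$ to $1/G$.

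This suggests what goes wrong on the complete graph. A single node weighs its own measurement noise, of order $\beta/a$, against the link noise that it admits, of order $\beta\lambda a/N$. It therefore picks $a^2$ of order $N/\lambda$. When all nodes do so, the common mode contributes an error of order one. The following tools make this precise for arbitrary weights.

### B. Arbitrary Weights

Consider the Markov chain with transition matrix $A$ and initial law $\eta$. Define

$$p_\eta(j)=\eta^TA^j,\qquad f_\eta(j)=\eta^TA^{j-1}B\ \ (j\ge1),\qquad f_\eta(0)=0.$$

Their entries $p_{\eta,l}(j)$ and $f_{\eta,l}(j)$ are the probabilities of being at $l$, and of jumping into $l$, at time $j$. Put $h_\eta=(p_\eta,\sqrt\lambda f_\eta)$. When $\eta$ is the basis vector $e_k$, we use the subscript $k$. Iterating (3) gives

$$\Psi_{kl}=\langle h_k,h_l\rangle_\rho,\qquad \langle g,h\rangle_\rho\triangleq\beta\sum_{j\ge0}\rho^j\,g(j)\cdot h(j).\tag{7}$$

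With $V=\|h_\eta\|_\rho^2$ and $D_k=\|h_k-h_\eta\|_\rho$, we have

$$\bar K\triangleq\sum_k\eta_kK_k=V+\sum_k\eta_kD_k^2.\tag{8}$$

Let $H_k\ge0$ be the first time at which the chain is at $k$. Define

$$T_k=\frac{\beta}{1-\rho a_{kk}}\in(0,1],\qquad \kappa_k=E_\eta\,\rho^{H_k/2},\qquad \phi=\sum_j\rho^jf_\eta(j),$$

$$S=\|T\|^2,\qquad x=\tau/S,\qquad \bar T=\eta\cdot T,\qquad L_k=x\,(T_k/2-2\bar T)_+ .$$

Norms without a subscript are Euclidean. The number $T_k$ measures the self-reliance of node $k$, and $\kappa_k$ bounds how far its choices affect the others.

*Lemma 1:* For every $A$ and every probability vector $\eta$:

1) $(\eta^T\Pi)_k=T_k(\eta_k+\phi_k)$, $\ \phi\cdot T=1-\bar T$, and $V\ge\tau\|\phi\|^2\ge x(1-\bar T)^2$.
2) $T_k\kappa_k^2\le(\eta^T\Pi)_k$. If all $K_l\le1$, then also $\|\kappa\|\le1+2/\sqrt{\rho\tau}$.
3) $D_k^2\ge(1-\kappa_k)^2T_k/2+L_k$.
4) If only row $k$ is changed, and primes mark the new quantities, then $\kappa_k'=\kappa_k$ and $\|h_\eta'-h_\eta\|_\rho\le\kappa_k\|h_k'-h_k\|_\rho$.

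*Proof:* Write $\hat g(r)=\sum_jr^jg(j)$ for $0\le r<1$. From $p_{\eta,l}(j)=a_{ll}p_{\eta,l}(j-1)+f_{\eta,l}(j)$ we get

$$\hat p_{\eta,l}(r)=\frac{\eta_l+\hat f_{\eta,l}(r)}{1-ra_{ll}},\qquad \sum_l\hat p_{\eta,l}(r)=\frac1{1-r}.\tag{9}$$

A delay by $i$ steps multiplies $\|\cdot\|_\rho$ by $\rho^{i/2}$. Hence convolution with the law of $H_k$ has operator norm at most $\kappa_k$.

1) The identities are (9) at $r=\rho$. Jensen's inequality gives $V\ge\lambda\|\beta\phi\|^2=\tau\|\phi\|^2$, and Cauchy–Schwarz gives $\|\phi\|^2\ge(1-\bar T)^2/S$.

2) A first visit is either the start or a jump, so $E_\eta r^{H_k}\le\eta_k+\hat f_{\eta,k}(r)$. Since $\kappa_k^2\le E_\eta\rho^{H_k}$, the first claim follows. Now let $r=\sqrt\rho$, and define the probability vector $\zeta$ by
$$(1+r)\zeta^T=\eta^T\left[I+(r-\rho)(I-rA)^{-1}A\right].$$
Then $\eta^T(I-rA)^{-1}=(1+r)\zeta^T(I-\rho A)^{-1}$, so $\hat f_\eta(r)=(1+1/r)\hat f_\zeta(\rho)$. By property 1, $\tau\|\hat f_\zeta(\rho)\|^2\le\|h_\zeta\|_\rho^2\le1$. The second claim follows from $\|\kappa\|\le\|\eta\|+\|\hat f_\eta(r)\|$.

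3) Let $\tilde T_k=\beta/(1-\rho a_{kk}^2)$, which is at least $T_k/2$. Since $p_{k,k}(j)\ge a_{kk}^j$, we have $\|p_{k,k}\|_\rho^2\ge\tilde T_k$. The sequence $p_{\eta,k}$ is the convolution of $p_{k,k}$ with the law of $H_k$. Therefore
$$\|p_k-p_\eta\|_\rho^2\ge(1-\kappa_k)^2T_k/2.$$
Next let $g=f_\eta-f_k$ and $r=\rho a_{kk}$. Subtract (9) for $e_k$ from (9) for $\eta$, and apply Cauchy–Schwarz first over $l$ and then over $j$:
$$\tilde T_k-\bar T\le\sum_l\frac{\beta\,\hat g_l(r)}{1-ra_{ll}}\le\sqrt S\,\|\hat g(r)\|\le\frac{\sqrt{S\tilde T_k}}{\beta}\,\|g\|_\rho .$$
Thus $\lambda\|g\|_\rho^2\ge x(\tilde T_k-\bar T)_+^2/\tilde T_k\ge L_k$. Adding the two bounds proves the claim.

4) The law of $H_k$ does not involve row $k$. For $l\ne k$, the difference $\Delta_l=h_l'-h_l$ satisfies $\Delta_l(0)=0$ and $\Delta_l(j)=\sum_{q}a_{lq}\Delta_q(j-1)$. So $h'_\eta-h_\eta$ is the convolution of $\Delta_k$ with the law of $H_k$. ∎

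## IV. Equilibrium Combination Weights

### A. Existence

A graph is *arc-transitive* if its automorphisms can map any ordered pair of neighbors to any other. Complete graphs, rings and hypercubes are examples.

*Theorem 1:* Every connected arc-transitive graph has a symmetric myopic equilibrium. Every complete graph has a symmetric Nash equilibrium.

*Proof:* For weights (5), the cost (4) is strictly convex and is invariant under the automorphisms that fix $k$. Its minimizer therefore treats the neighbors equally. The total weight that it gives them is the same for all $k$ and is continuous in $a$. This map of $[0,1]$ into itself has a fixed point.

For the second claim, let $m=N-1$. Suppose that nodes $2,\dots,N$ use (5) and that node 1 gives them total weight $b$. Let $q_j$ be the probability that the chain started at node 1 is elsewhere at time $j$. However $b$ is divided,
$$q_0=0,\qquad q_{j+1}=b+\xi q_j,\qquad \xi=1-b-a/m.$$
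By (7) and Cauchy–Schwarz, $K_1$ is at least

$$F(b)=\beta\sum_j\rho^j\left\{(1-q_j)^2+\frac{q_j^2}m+\rho\lambda\left[\frac{a^2q_j^2}{m^2}+\frac{(q_{j+1}-(1-a)q_j)^2}m\right]\right\},\tag{10}$$

with equality when $b$ is divided equally.

Consider $F$ on the open interval $\{b:\rho\xi^2<1\}$, which contains $[0,1]$. With $\Lambda=(1-\rho\xi)(1-\rho\xi^2)$, the recursion gives
$$\beta\sum_j\rho^jq_j=\frac{\rho b}{1-\rho\xi},\qquad \beta\sum_j\rho^jq_j^2=\frac{\rho b^2(1+\rho\xi)}\Lambda,\qquad \beta\sum_j\rho^jq_jq_{j+1}=\frac{\rho b^2(1+\xi)}\Lambda .$$
Hence $\Lambda$ and $\Lambda F$ are polynomials in $b$ of degree at most three, and $F\to\infty$ at both ends of the interval. In particular, $F$ takes no value more than three times.

If $F$ had two minimizers on $[0,1]$, it would take a slightly larger value at least four times. So the minimizer is unique, and hence continuous in $a$. A fixed point of this map is a Nash equilibrium. ∎

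On the complete graph, symmetric weights satisfy $\iota\le1/(N-1)$.

### B. A Property of All Equilibria

Set $\theta=1/2$ for Nash equilibria and $\theta=1$ for myopic equilibria.

*Lemma 2:* At an equilibrium on the complete graph, $K_k\le1$ for all $k$. Moreover, let $\eta$ be a probability vector, $\nu>0$, and $\alpha=\beta/(\rho\nu)$. Suppose that $\max(\nu,\alpha)\le\delta\le1/8$, and put $U_k=\nu(1-K_k)+\tau\|\eta\|^2/(\rho\nu)$. Then

$$K_k-V\le U_k+16\delta\qquad\text{if }\kappa_k\le\delta,\tag{11}$$

and, for every $k$,

$$K_k-V-D_k^2\le U_k-(1-6\delta)\left[\theta T_k+(1-\theta)\nu+L_k\right]+\frac{2\kappa_k^2}{\delta^2}.\tag{12}$$

*Proof:* Comparison with the row $e_k$ gives $P_{kk}\le1$ in the Nash case and $P_{kk}\le\rho P_{kk}+\beta$ in the myopic case. In both cases $K_k\le1$, so $V\le1$ and $D_k\le2$.

Now let node $k$ try the row $(1-\alpha)e_k+\alpha\eta$. In the Nash case, primes refer to the resulting matrix. In the myopic case, primed quantities equal unprimed ones. By (3) or (4), respectively,
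$$K_k'\le\beta+\rho\left[(1-\alpha)K_k'+\alpha V'-\alpha(1-\alpha)D_k'^2+\beta\lambda\alpha^2\|\eta\|^2\right].$$
Collect the terms in $K_k'$, divide by $\rho\alpha$, and use $K_k\le K_k'$. This gives

$$K_k\le U_k+V'-(1-\alpha)D_k'^2.\tag{13}$$

Suppose that $\kappa_k\le\delta$, and let $\varepsilon=\|h_\eta'-h_\eta\|_\rho$. Property 4 of Lemma 1 gives $\varepsilon\le\kappa_k(D_k'+\varepsilon+D_k)$, so $\varepsilon\le2\kappa_k(D_k+D_k')$. Therefore
$$V'-V\le2\varepsilon+\varepsilon^2\le2\delta(D_k^2+D_k'^2)+8\kappa_k^2/\delta,$$
and (13) becomes

$$K_k-V\le U_k+2\delta D_k^2-(1-3\delta)D_k'^2+8\kappa_k^2/\delta.\tag{14}$$

This implies (11).

We have $T_k'=T_k$ in the myopic case and $T_k'\ge\nu/(1+\nu)\ge(1-\delta)\nu$ in the Nash case. Property 3, applied before and after the change, gives
$$D_k^2+D_k'^2\ge(1-3\delta)\left[\theta T_k+(1-\theta)\nu+L_k\right].$$
Subtracting $D_k^2$ from (14) now yields (12).

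Finally, suppose that $\kappa_k>\delta$. The left side of (12) is at most $1-L_k$ by property 3, and the right side is at least $-(1+L_k)+2$. ∎

### C. Large Networks

We now let

$$N\to\infty,\qquad \tau>0\text{ fixed},\qquad \beta^2N\to0.\tag{15}$$

By (6), plain averaging is far worse than no cooperation in this regime. It is therefore the situation, identified in [1], in which the weights must be adjusted to the link noise.

*Theorem 2:* Under (15), consider any sequence of Nash equilibria, or any sequence of myopic equilibria, on the complete graph.

1) $\limsup G\le64+2304/\tau$.
2) If $\iota\to0$, then
$$\boxed{G\to4\ \text{ (Nash)},\qquad G\to2\ \text{ (myopic)}.}$$
3) There is an absolute constant $\tau_0$ such that, for $\tau>\tau_0$, these limits hold with no condition on $\iota$.

*Proof:* Let
$$z_k=T_k+N^{-3/4},\qquad \eta=z\Big/\sum_kz_k .$$
Then $\|\eta\|^2\le\max_k\eta_k\le2N^{-1/4}$ and $\sqrt S\le\|z\|\le\sqrt S+N^{-1/4}$. Property 1 of Lemma 1, applied to $e_k$, gives

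$$1\ge K_k\ge x(1-T_k)^2.\tag{16}$$

Since $T_k\le\sqrt S$, this keeps $S$ bounded away from zero. By property 2, $\|\kappa\|$ is bounded and
$$\mathcal E\triangleq\sum_kz_k\kappa_k^2=\sum_kT_k\kappa_k^2+o(1)\le1+o(1).$$

Fix $y>0$ and take $\nu=y\|\eta\|$. Then $\nu\to0$ and $\alpha\le\beta\sqrt N/(\rho y)\to0$. For large $N$, we may thus apply (12) at each node $k$ with a value $\delta_k$ from a fixed finite subset of $(0,1/8]$. Multiply by $z_k$ and sum. The left sides cancel by (8), which leaves

$$\sum_kz_k(1-6\delta_k)\left[\theta T_k+(1-\theta)\nu+L_k\right]\le\|z\|\left[y(1-\bar K)+\frac\tau{\rho y}\right]+2\sum_k\frac{z_k\kappa_k^2}{\delta_k^2}.\tag{17}$$

*Step 1: The gain is bounded.* With $\delta_k=1/12$ and $y=\sqrt\tau$, inequality (17) gives
$$S/4\le(2+o(1))\sqrt{\tau S}+288+o(1).$$
Since $2\sqrt{\tau S}\le S/8+8\tau$, we get $\limsup S\le64\tau+2304$. The average of the $T_k$ is at most $\sqrt{S/N}\to0$, so (16) gives

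$$\frac1G=\frac1N\sum_kK_k+o(1)\ge x-o(1).\tag{18}$$

This proves part 1.

For the other parts, it suffices to show that every subsequence has a further subsequence with the stated limit. We may therefore assume that $S\to S_*$ and $\bar K\to K_*$. Put $x_*=\tau/S_*$. Since $\bar T\le\|\eta\|\sqrt S\to0$, property 1 and (8) give $x_*\le K_*\le1$.

*Step 2: If $\mathcal E\to0$, then $G\to2/\theta$.* In (17), take $\delta_k=\delta$ and $y=\gamma\sqrt{S_*}$, and drop $L_k$. Note that $\sum_kz_kT_k\ge S$ and $\nu\sum_kz_k=y\|z\|\to\gamma S_*$. Let $N\to\infty$, then let $\delta\to0$, and divide by $S_*$:

$$\theta\le\gamma(\theta-K_*)+x_*/\gamma\qquad\text{for all }\gamma>0.\tag{19}$$

At $\gamma=1$ this says that $K_*\le x_*$. Hence $K_*=x_*$, and (19) is an equality at $\gamma=1$. The derivative of its right side must vanish there, so
$$K_*=x_*=\theta/2.$$

By (18), $\liminf1/G\ge\theta/2$. For the reverse bound, note that $\max_kU_k\to0$ and $V\le\bar K$. So (11) gives $K_k\le\theta/2+16\delta+o(1)$, uniformly over all but at most $\|\kappa\|^2/\delta^2=O(1)$ nodes. The remaining nodes have $K_k\le1$. Since $\delta$ is arbitrary, $1/G\to\theta/2$.

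*Step 3: Vanishing influence.* Property 2 gives $T_k\kappa_k^2\le\eta_k+\iota$. By Hölder's inequality,
$$\sum_kT_k\kappa_k^2\le\Big(\max_k\eta_k+\iota\Big)^{1/3}S^{1/3}\|\kappa\|^{4/3}.$$
Thus $\iota\to0$ implies $\mathcal E\to0$, which proves part 2.

*Step 4: Strong link noise.* Let $\tau\ge1$, so that $x_*\ge x_0\triangleq1/2368$ by Step 1. Let $\mathcal L=\{k:T_k>\bar T^{1/2}\}$. Along a further subsequence,
$$\sum_{k\in\mathcal L}T_k^2\to s^2,\qquad \sum_{k\in\mathcal L}T_k\phi_k\to\ell\in[0,1].$$
We use three facts:

- By Markov's inequality, $\sum_{k\in\mathcal L}\eta_k\le\bar T^{1/2}\to0$.
- The nodes outside $\mathcal L$ contribute $o(1)$ to $\mathcal E$, because $\|\kappa\|$ is bounded. Those in $\mathcal L$ contribute at most $\ell+o(1)$, by properties 1 and 2.
- Uniformly on $\mathcal L$, we have $L_k\ge(x_*/2-o(1))T_k$.

In (17), take $y=\sqrt{S_*}$, with $\delta_k=\delta_0\triangleq x_0/36$ on $\mathcal L$ and $\delta_k=\delta$ elsewhere. Letting $N\to\infty$ and then $\delta\to0$ gives
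$$S_*-\theta s^2+(1-6\delta_0)(\theta+x_*/2)s^2\le S_*(1-K_*)+\tau+2\ell/\delta_0^2 .$$
The total coefficient of $s^2$ is at least $x_*/2-9\delta_0\ge x_0/4$. With $Q=K_*S_*-\tau\ge0$ and $C=8/(x_0\delta_0^2)$, it follows that

$$Q+s^2\le C\ell.\tag{20}$$

On the other hand, property 1 and $S_*\ge\tau$ give
$$\limsup\|\phi-T/S\|^2\le K_*/\tau-1/S_*\le Q/\tau^2.$$
Writing $\phi=T/S+(\phi-T/S)$ and using (20), we obtain
$$\ell\le\frac{s^2+s\sqrt Q}\tau\le\frac{2(s^2+Q)}\tau\le\frac{2C}\tau\,\ell .$$
For $\tau>\tau_0\triangleq2C$ this forces $\ell=0$. Then $\mathcal E\to0$, and Step 2 proves part 3. ∎

The constants in parts 1 and 3 have not been optimized, and this value of $\tau_0$ is very large. Part 2 holds for every $\tau>0$, and it applies to the equilibria of Theorem 1.

The noise alone does not force a bounded gain. With symmetric weights and $a=\beta N^{1/3}$, formula (6) gives every node a normalized MSD of at most $(1+\tau+o(1))N^{-1/3}$. Under (15), even the best equilibrium is therefore worse than a designed network by a factor of order at least $N^{1/3}$.

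At a symmetric equilibrium, the limit $x\to\theta/2$ from Step 2 means that
$$a\sim\beta\sqrt{\theta N/(2\tau)}.$$
The nodes respond to more neighbors, or to cleaner links, by listening more. To first order, they do so by exactly the amount that cancels the improvement.

## V. Effect of the Topology

For myopic nodes, the loss is already present in small networks, and it grows with the number of links.

*Theorem 3:* Consider a symmetric myopic equilibrium on a connected arc-transitive graph of degree $m$. If $\lambda>4m$, then

$$G\le\frac{N+m'}{1+m'},\qquad m'=m\left(1-2\sqrt{m/\lambda}\right).\tag{21}$$

If the graph is fixed while $\tau\to0$ and $\beta^2/\tau\to0$, then

$$\boxed{G\to\frac{N+m}{1+m}.}\tag{22}$$

*Proof:* Let $J=1/G$ and $K=\rho J+\beta$ be the common values of $P_{kk}$ and $K_k$. Put
$$X=\tfrac1N\operatorname{Tr}[(I-W)\Psi],\qquad Y=\tfrac1N\operatorname{Tr}[(I-W)^2\Psi],\qquad Z=Y+\beta\lambda/m.$$
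When a node divides a total weight $b$ equally among its neighbors, the cost (4) is $K-2bX+b^2Z$. Hence $a=\min(1,X/Z)$, and
$$\beta(1-J)=K-J\ge a^2Z\ge\beta\lambda a^2/m.$$
Thus $a\le\sqrt{m/\lambda}<1/2$. It follows that $X=aZ$ and $a^2Z=\beta(1-J)$.

The eigenvalues of $I-W$ lie in $[0,2]$, so $Y\le2X=2aZ$. This gives $Z\le\beta\lambda/m'$, and therefore

$$m'(1-J)\le\lambda a^2\le m(1-J).\tag{23}$$

By (6), $NJ\ge1+\lambda a^2$. Together with (23), this proves (21).

Every eigenvalue of $\Psi$ is at least $\beta/(\beta+4a)$, and $\operatorname{Tr}(I-W)=N$. Hence
$$\frac1{1+4a/\beta}\le X=aZ\le\frac\tau{m'}\cdot\frac a\beta .$$
In the stated limit, $m'\to m$, and this inequality forces $a/\beta\to\infty$. For $\omega\ne1$, formula (6) then gives
$$P_\omega\le\frac{\beta(1+m)}{a(1-\omega)}\to0.$$
So $NJ=1+m(1-J)+o(1)$, which is (22). ∎

In this limit the designed weight $a=\beta\tau^{-1/4}$ attains $G\to N$. Myopic nodes attain $(N+2)/3$ on a ring but only $2-1/N$ on the complete graph. For the two-node network of [1], they attain $3/2$.

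As a numerical example, take 100 fully connected nodes with $\sigma_u^2=1$, $\mu=10^{-4}$ and $\sigma_n^2/\sigma_v^2=0.01$. Bound (21) gives $G\le2.01$, whereas (6) with $a=0.002$ gives $G>10$.

The dependence on the degree comes from the shared noise in the model of [1]. If each link has its own independent noise, as in [2], then $BB^T$ in (3) is replaced by its diagonal. The cost (4) is unchanged, and $\lambda a^2\omega^2$ in (6) becomes $\lambda a^2/m$. The same proof then gives the limit $(N+1)/2$ for every degree.

## VI. Concluding Remarks

We studied identical nodes that choose their own weights over noisy broadcast links, within the variance model (3). In the regime (15), a fully connected network has a bounded gain at every equilibrium. When no node stays influential, the gain tends to 6 dB for far-sighted nodes and to 3 dB for myopic ones. A combiner that is optimal for each node can thus be arbitrarily worse than a designed rule.

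We have not determined whether equilibria with influential nodes exist when $\tau\le\tau_0$. If they do, Theorem 2 bounds their gain but does not give its value. Nash equilibria on sparse graphs, and networks whose size is of order $\mu^{-2}$ or larger, are also not treated here.
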